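\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Virtual Funnels: Lossless Convex Synthesis for Disturbance-Free Systems with Known Lipschitz and L-Smooth Nonlinearities}
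\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex funnel synthesis describes a nonlinear system by its linearization and by Lipschitz or L-smooth constants, and then treats the nonlinearity as an uncertainty. This paper determines what the same data imply when the nonlinearity is known. We consider disturbance-free time-varying systems with convex state, input, and terminal constraints. The initial states that are feasible for every nonlinearity with the given constants are characterized, up to boundary points, by an infinite-dimensional convex problem without multipliers or line search. This problem is the differential inequality for the support function of an invariant tube, except that the unknown function need not be convex. Imposing convexity yields, again up to boundary points, the states that can be handled without advance knowledge of the nonlinearity. Sufficiency holds for general locally Lipschitz dynamics and is proved with a dynamic controller whose initial state is found by a degree argument. As a consequence, two ordered solutions of the usual differential linear matrix inequality, with modified constraint conditions, certify a funnel entry even if both become indefinite. For a planar Lipschitz system this gives one fixed entry for all long horizons and all exit sizes, whereas the entry of every nonanticipative controller shrinks exponentially with the horizon.
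\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{funnel} around a nominal trajectory certifies that every state in its entry can be driven to a target without violating the constraints. It turns one solution of a nonconvex trajectory problem into a feasibility guarantee for a whole set of initial conditions \cite{majumdar,reynolds}.

Kim, Luo, and A\c{c}{\i}kme\c{s}e \cite{kim} compute funnels by convex optimization. They split the dynamics into a linear time-varying part and nonlinear channels, and keep only an incremental quadratic constraint ($\delta$QC) for each channel. A differential linear matrix inequality (DLMI) then yields an ellipsoid with matrix $Q(t)\succ0$ and a linear feedback. Their experiments show that the result can be very conservative under a global Lipschitz constant. They also find that one of their discretizations lets $Q(t)$ become indefinite between nodes, so that the ellipsoid ceases to exist.

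This raises a basic question. What is the largest entry that can be certified from the linear part and the channel constants, by any argument and with any controller?

The answer is not the largest robust invariant tube. A robust tube comes with one controller that serves all nonlinearities with the given constants. In funnel synthesis the nonlinearity is part of the model, so it suffices that each nonlinearity has its own controller. We show that this exchange of quantifiers has an exact geometric counterpart, for disturbance-free systems with convex constraints. Robust tubes correspond to solutions $h(t,y)$ of a differential inequality that are convex in $y$, and hence are support functions. Known nonlinearities correspond to \emph{all} solutions of the same inequality. A nonconvex solution describes a front that may have cusps and self-intersections. It need not bound an invariant set, yet it certifies its entry. We call it a virtual funnel.

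\subsection{Related work}

Sum-of-squares methods \cite{majumdar,jaffar} work with a polynomial model of the particular system, and generally lead to bilinear problems. Methods that bound the nonlinearity include $\delta$QC-based synthesis \cite{acikmese,reynolds,kim}, its recent output-feedback extension \cite{chang}, and system level synthesis \cite{leeman}. These return a causal controller that is valid for every nonlinearity within the bound. Theorem~\ref{thm:gap} limits all controllers of that kind in continuous time, whatever their order or the shape of their tubes, and shows that a DLMI certificate can exceed the limit.

The closest conditions to ours are the support function inequalities of Villanueva \emph{et al.} \cite{villanueva} and of Legat and Jungers \cite{legat}. Both concern convex sets, and Lemma~\ref{lem:convex} is a version of their sufficient conditions. Fronts with nonconvex support functions are known in geometry as hedgehogs \cite{llr}. Indefinite quadratic forms appear in dominance analysis \cite{forni}, where their inertia is fixed. We are not aware of an earlier use of either object to certify constrained feasibility.

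Fixed-point arguments have long been used to pass from linear to nonlinear controllability \cite{davison}. They also show that continuous evasion strategies in linear pursuit games are no stronger than open-loop ones \cite{barabanova}. The distinction between known and unknown nonlinearities parallels that between programmed and positional absorption in differential games \cite{krasovskii}. Our converse uses smooth subsolutions in the spirit of \cite{vinter}, obtained by a variant of Krylov's shaking of coefficients \cite{krylov}.

\subsection{Statement of contributions}

The following results assume compact convex constraints that the nominal trajectory satisfies strictly, and no disturbance.

\noindent\textbf{1)} For locally Lipschitz dynamics, the support function inequality certifies its entry without any convexity of $h$ (Theorem~\ref{thm:virtual}). The controller has the order of the plant. Apart from two bounds, the dynamics enter only through the controller's initial state.

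\noindent\textbf{2)} For any number of Lipschitz and L-smooth channels, we give an infinite-dimensional convex problem that is lossless up to boundary points (Theorem~\ref{thm:exact}). No method that uses only the same data can certify a larger entry. Convexity of $h$ is precisely the price of not knowing the nonlinearity in advance.

\noindent\textbf{3)} We give a sufficient DLMI condition that contains the disturbance-free condition of \cite{kim} and does not require positive definiteness after the initial time (Theorem~\ref{thm:dlmi}).

\noindent\textbf{4)} The gain over all nonanticipative controllers can be exponential in the horizon for a planar Lipschitz system (Theorem~\ref{thm:gap}). It can also be arbitrarily large for an L-smooth system (Example~\ref{ex:smooth}).

For Lipschitz channels, Section~\ref{sec:methods} also shows how to compute trajectories by convex subproblems, and gives a sufficient condition under bounded disturbances.

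\subsection{Notation}

Euclidean and spectral norms are written $|\cdot|$, and $\cS$ is the unit sphere of $\R^n$. The support function of a bounded set $\cK$ is $\sigma_{\cK}(y)=\sup_{\eta\in\cK}y^\top\eta$. The projection onto a closed convex set $\cK$ is $\Pi_{\cK}$. Homogeneous means positively homogeneous of degree one, and $\nabla$ is the gradient in $y$. The letter $c$ denotes constants that may change from line to line.

\section{Nonlinear Systems, Virtual Funnels, and Feasibility}

\subsection{Nonlinear systems}

Let $\eta\in\R^n$ and $\xi\in\R^m$ be the deviations of the state and input from the nominal trajectory, and put $z=(\eta,\xi)$. The dynamics and constraints are
\begin{gather}
\dot\eta=f(t,\eta,\xi),\qquad t\in[0,T],\label{eq:sys}\\
z(t)\in\cZ(t)\coloneqq\cX(t)\times\cU(t),\qquad\eta(T)\in\cX_f.\label{eq:con}
\end{gather}
The sets $\cX(t)$, $\cU(t)$, and $\cX_f$ are compact and convex, depend continuously on $t$ in the Hausdorff metric, and contain the ball of radius $r_0>0$ about the origin. Fix closed balls $\cB_x$ and $\cB_u$ containing all $\cX(t)$ and all $\cU(t)$, respectively.

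The map $f$ is measurable in $t$. On bounded sets of $z$ it is bounded and Lipschitz in $z$, uniformly in $t$. We write $M$ and $L>0$ for a bound and a Lipschitz constant on $\cB_x\times\cB_u$.

\begin{defn}
A state is \emph{feasible} at time $s$ if some measurable input produces from it a solution of \eqref{eq:sys} on $[s,T]$ that satisfies \eqref{eq:con}. The set of such states is $\cF(s)$.
\end{defn}

The sets $\cF(t)$ form the largest controlled invariant funnel compatible with \eqref{eq:con}. To certify an entry is to prove that it lies in $\cF(0)$.

\subsection{Virtual funnels and the feasibility condition}

\begin{defn}
A \emph{virtual funnel} is a pair $(h,\pi)$. The function $h:[0,T]\times\R^n\to\R$ is homogeneous in $y$ and $C^2$ for $y\ne0$. The map $\pi:[0,T]\times\cS\to\R^m$ is Lipschitz. For all $t\in[0,T]$ and $y\in\cS$,
\begin{equation}
\begin{gathered}
\nabla h(t,y)\in\intr\cX(t),\qquad\pi(t,y)\in\cU(t),\\
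h(T,y)<\sigma_{\cX_f}(y).
\end{gathered}\label{eq:virtual}
\end{equation}
Its \emph{entry} is $\cE(h)=\{\eta\mid y^\top\eta\le h(0,y)\ \forall y\in\cS\}$.
\end{defn}

If $h(t,\cdot)$ is convex, then $\nabla h(t,y)$ is the boundary point with outer normal $y$ of a convex set, and $\pi(t,y)$ is the input applied there. An ellipsoid with gain $YQ^{-1}$ has $h=(y^\top Qy)^{1/2}$, $\nabla h=Qy/h$, and $\pi=Yy/h$. The condition that the flow does not cross the boundary outward reads
\begin{equation}
\partial_th(t,y)\ge y^\top f\big(t,\nabla h(t,y),\pi(t,y)\big)\label{eq:nagumo}
\end{equation}
on $[0,T]\times\cS$. For $\delta>0$, set
\[
\pi_\delta(t,y)=\min\{1,|y|/\delta\}\,\pi(t,y/|y|),\qquad\pi_\delta(t,0)=0.
\]
This map is Lipschitz in $y\in\R^n$ and takes values in $\cU(t)$. By compactness, \eqref{eq:virtual} gives $\theta\in(0,1)$ such that
\begin{equation}
\nabla h(t,y)\in\theta\cX(t),\qquad h(T,y)\le\theta\sigma_{\cX_f}(y).\label{eq:theta}
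\end{equation}
Points within distance $(1-\theta)r_0$ of $\theta\cX(t)$ belong to $\cX(t)$, and likewise for $\cX_f$.

We first record the classical case.

\begin{lem}\label{lem:convex}
Let $(h,\pi)$ be a virtual funnel with $h$ convex in $y$, and fix $L$. One state feedback satisfies \eqref{eq:con} from every state in $\cE(h)$, for every $f$ with constant $L$ that obeys \eqref{eq:nagumo}.
\end{lem}

\begin{proof}
Let $\cK(t)$ be the compact convex set with support function $h(t,\cdot)$. Since $h=y^\top\nabla h$, \eqref{eq:theta} gives $\cK(t)\subseteq\theta\cX(t)$ and $\cK(T)\subseteq\theta\cX_f$. Apply $\xi=\pi_\delta(t,\eta-\Pi_{\cK(t)}\eta)$.

Outside $\cK(t)$, the distance to it is $d=\max_{y\in\cS}(y^\top\eta-h(t,y))$. The maximizer $\hat y$ is unique, and $\eta=\nabla h(t,\hat y)+d\hat y$. While $d\ge\delta$ and $\eta\in\cB_x$, \eqref{eq:nagumo} gives
\[
\dot d=\hat y^\top f(t,\eta,\pi(t,\hat y))-\partial_th(t,\hat y)\le Ld.
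\]
Choosing $\delta e^{LT}<(1-\theta)r_0$ therefore keeps $d\le\delta e^{LT}$ and proves \eqref{eq:con}.
\end{proof}

Without convexity there is no set onto which to project. We instead make the direction $y$ a state of the controller.

\begin{thm}\label{thm:virtual}
Let $(h,\pi)$ be any virtual funnel that obeys \eqref{eq:nagumo}. Then $\cE(h)\subseteq\cF(0)$.

Moreover, there is a dynamic state feedback of order $n$, depending on $f$ only through $M$ and $L$, with the following property. For every $\eta^0\in\cE(h)$, some initial controller state makes the closed-loop trajectory from $\eta^0$ satisfy \eqref{eq:con}.
\end{thm}

\begin{proof}
Add $\eps e^{(L+1)t}|y|$ to $h$, with $\eps>0$ so small that \eqref{eq:virtual} persists. The entry grows. On $\cS$, the left side of \eqref{eq:nagumo} increases by $(L+1)\eps e^{(L+1)t}$, and the right side by at most $L\eps e^{(L+1)t}$. We may thus assume that \eqref{eq:nagumo} holds with margin $\eps$. Take $\theta$ as in \eqref{eq:theta} and $\kappa=L^2/(4\eps)$. The controller is
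\begin{subequations}\label{eq:controller}
\begin{align}
\dot y&=\kappa|y|\big(\nabla h(t,y)-\eta\big)-\big(\eta-\Pi_{\theta\cX(t)}\eta\big),\\
\xi&=\pi_\delta(t,y).
\end{align}
\end{subequations}
The map $|y|\nabla h(t,y)$, extended by zero at $y=0$, is Lipschitz in $y$.

Connect \eqref{eq:controller} to the truncated plant $\dot\eta=f(t,\Pi_{\cB_x}\eta,\xi)$ with $\eta(0)=\eta^0$. Then $|\dot\eta|\le M$, and hence $|\dot y|\le c(|y|+1)$ with $c$ independent of $y^0\coloneqq y(0)$. Solutions exist on $[0,T]$, are unique, and depend continuously on $y^0$.

\emph{Step 1: Choice of $y^0$.} Define
\[
\Gamma(y^0)=y(T)-\big(\eta(T)-\Pi_{\theta\cX_f}\eta(T)\big).
\]
The term in parentheses is bounded independently of $y^0$, and $|y(t)|+1\ge e^{-cT}(|y^0|+1)$. On a sufficiently large sphere, the maps $y^0\mapsto y(t)$ for $0\le t\le T$, followed by the straight-line homotopy to $\Gamma$, therefore join the identity to $\Gamma$ without vanishing. Thus $\Gamma$ has Brouwer degree one on the enclosed ball and has a zero there. Fix such a zero $y^0$.

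\emph{Step 2: An almost monotone quantity.} Put
\[
g=h(t,y)-y^\top\eta,\qquad d=|\eta-\Pi_{\theta\cX(t)}\eta|.
\]
The function $g$ is absolutely continuous. Where $y\ne0$, let $e=\nabla h(t,y)-\eta$. Since $\nabla h\in\theta\cX(t)$, the projection inequality gives $-e^\top(\eta-\Pi_{\theta\cX(t)}\eta)\ge d^2$.

Replacing $\pi_\delta(t,y)$ by $\pi(t,y/|y|)$ changes $y^\top\dot\eta$ by at most $2M\delta$, because the two inputs agree when $|y|\ge\delta$. Replacing $\Pi_{\cB_x}\eta$ by $\nabla h$ then changes it by at most $L|y||e|$. Hence
\begin{align*}
\dot g&=e^\top\dot y+\partial_th-y^\top\dot\eta\\
&\ge|y|\big(\kappa|e|^2-L|e|+\eps\big)+d^2-2M\delta\\
&\ge d^2-2M\delta.
\end{align*}
Almost everywhere on $\{t\mid y(t)=0\}$ we have $\dot g=0$ and $\dot y=0$, and the latter forces $d=0$. The last bound thus holds almost everywhere on $[0,T]$.

\emph{Step 3: The constraints.} Since $\eta^0\in\cE(h)$, we have $g(0)\ge0$. Let $d_f$ be the distance from $\eta(T)$ to $\theta\cX_f$. From $\Gamma(y^0)=0$ we get
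\[
y(T)^\top\eta(T)=\theta\sigma_{\cX_f}(y(T))+d_f^2,
\]
so $g(T)\le-d_f^2$ by \eqref{eq:theta}. Integrating Step 2 yields
\[
d_f^2+\int_0^Td(t)^2\,\mathrm{d}t\le2MT\delta.
\]
The modulus of continuity of $d$ is bounded in terms of $M$ and $\cX(\cdot)$ alone. Thus $d_f$ and $\max_td(t)$ tend to zero with $\delta$, uniformly in $f$ and $\eta^0$. For small $\delta$ both are below $(1-\theta)r_0$. Then \eqref{eq:con} holds and the truncation is inactive.
\end{proof}

\section{Lossless Convex Funnel Synthesis Problem}

\subsection{Lipschitz and L-smooth nonlinearities}

We now use the structured model of \cite{kim},
\begin{equation}
f_\phi=A\eta+B\xi+\sum_{i=1}^{n_c}E_i\phi_i(t,q_i),\quad q_i=C_i\eta+D_i\xi,\label{eq:class}
\end{equation}
where all matrices are continuous in $t$. Each $\phi_i$ is measurable in $t$ and $C^1$ in $q$, with Jacobian $\phi_i'$ and $\phi_i(t,0)=0$. Each channel has one of two prescribed types, with a continuous nonnegative constant:
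\begin{itemize}
\item \emph{Lipschitz:} $|\phi_i'(t,q)|\le\gamma_i(t)$. We set $\rho_i(t,q)=\gamma_i(t)|q|$.
\item \emph{L-smooth:} $\phi_i'(t,0)=0$, and $\phi_i'(t,\cdot)$ is $\beta_i(t)$-Lipschitz. We set $\rho_i(t,q)=\frac12\beta_i(t)|q|^2$.
\end{itemize}
In both cases $|\phi_i|\le\rho_i$. An incremental sector bound with a positive definite weight reduces to a Lipschitz channel after centering and scaling the sector. Let $\Phi$ be the class of all such $\phi=(\phi_i)$, and let $\cF_\phi(t)$ be the feasible set of $f_\phi$.

\begin{defn}
The \emph{guaranteed entry} is $\cG=\bigcap_{\phi\in\Phi}\cF_\phi(0)$.

A state belongs to $\cR(s)$ if inputs $\xi_\phi$ that are feasible from it at time $s$ can be chosen for all $\phi\in\Phi$ \emph{nonanticipatively}. This means that $\xi_\phi=\xi_{\tilde\phi}$ almost everywhere on $[s,t)$ whenever $\phi$ and $\tilde\phi$ agree at all times in $[s,t)$. The \emph{robust entry} is $\cR=\cR(0)$.
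\end{defn}

Every sound method that sees only the constraints, the matrices in \eqref{eq:class}, and the channel constants certifies a subset of $\cG$. If the method returns one causal controller for the whole class, it certifies a subset of $\cR$. This includes nonlinear, adaptive, and gain-scheduled controllers.

\subsection{Funnel synthesis problem}

Define
\[
\cH(t,y,z)=y^\top(A\eta+B\xi)+\sum_i|E_i^\top y|\,\rho_i(t,q_i).
\]
This function is convex in $z$, vanishes at $z=0$, and dominates $y^\top f_\phi$ for every $\phi\in\Phi$.

\begin{problem}\label{prob}
Find a virtual funnel $(h,\pi)$ such that
\begin{equation}
\partial_th\ge\cH\big(t,y,(\nabla h,\pi)\big)\quad\text{on }[0,T]\times\cS.\label{eq:main}
\end{equation}
\end{problem}

Conditions \eqref{eq:virtual} and \eqref{eq:main} are jointly convex in $(h,\pi)$ for both channel types. Entry costs can be added without losing convexity. For example, one may maximize $\log\det P$ over $P\succ0$ subject to $|Py|\le h(0,y)$ on $\cS$.

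\subsection{Storage functions and smoothing}

To construct solutions, we use an integral form of \eqref{eq:main}. Let
\[
\cL(t,y,v)=\max_{z\in\cZ(t)}\big\{-v^\top\eta-\cH(t,y,z)\big\}.
\]
The function $\cL$ is nonnegative, continuous, and homogeneous in $(y,v)$. It is Lipschitz in $(y,v)$, uniformly in $t$.

\begin{defn}
A \emph{storage function} is a map $V:[0,T]\times\R^n\to\R$ that is homogeneous and Lipschitz in $y$, uniformly in $t$, such that $V(T,\cdot)\le\sigma_{\cX_f}$ and
\begin{equation}
V(s,y(s))\le V(t,y(t))+\int_s^t\cL(\tau,y,\dot y)\,\mathrm{d}\tau\label{eq:storage}
\end{equation}
for all $s<t$ and all Lipschitz curves $y:[s,t]\to\R^n$.
\end{defn}

\begin{lem}\label{lem:smooth}
Let $V$ be a storage function and $\theta\in(0,1)$. Problem~\ref{prob} has a smooth solution with $h(0,\cdot)>\theta V(0,\cdot)$ on $\cS$, with \eqref{eq:main} strict, and with $\pi(t,y)\in\intr\cU(t)$. If $V$ is convex in $y$, so is $h$.
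\end{lem}

\begin{proof}
Constant curves in \eqref{eq:storage} give
\begin{equation}
V(s,y)\le V(t,y)+c|y|(t-s),\qquad s\le t.\label{eq:mono}
\end{equation}
Hence $V$ is measurable in $t$, and therefore jointly measurable.

\emph{Step 1: Averaging.} Let $\tau$ and $G$ be independent random variables with smooth densities, compactly supported in $(0,\eps T)$ and in $\{G\in\R^{n\times n}\mid|G-I|<\eps\}$, respectively. Put
\[
t'=(1-\eps)t+\tau,\qquad V_\eps(t,y)=\mathbb{E}\,V(t',Gy).
\]
Near any $y_*\ne0$, write $y=J(y)y_*$ with $J(y)=I+(y-y_*)y_*^\top/|y_*|^2$. Taking $t'$ and $GJ(y)$ as integration variables moves all dependence on $(t,y)$ into smooth factors. Thus $V_\eps$ is smooth for $y\ne0$. It is homogeneous, and it is convex in $y$ if $V$ is. By \eqref{eq:mono},
\begin{equation}
V_\eps(0,\cdot)\ge V(0,\cdot)-c\eps,\quad V_\eps(T,\cdot)\le\sigma_{\cX_f}+c\eps\label{eq:ends}
\end{equation}
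on $\cS$.

Apply \eqref{eq:storage} to the segment from $Gy$ to $G(y+\Delta v)$, traversed during $[t',t'+(1-\eps)\Delta]$. Average, divide by $\Delta$, and let $\Delta\downarrow0$. Homogeneity of $\cL$ gives
\[
\partial_tV_\eps+v^\top\nabla V_\eps+\mathbb{E}\,\cL\big(t',(1-\eps)Gy,Gv\big)\ge0.
\]
This extends to $t=T$ by continuity. Since $\cL$ is continuous and homogeneous, there are numbers $\omega_\eps\to0$ such that
\begin{equation}
\partial_tV_\eps+v^\top\nabla V_\eps+\cL(t,y,v)+\omega_\eps(1+|v|)\ge0\label{eq:approx}
\end{equation}
for all $t\in[0,T]$, $y\in\cS$, and $v\in\R^n$.

\emph{Step 2: Recovering an input.} Fix $(t,y)$. The left side of \eqref{eq:approx} is the maximum of
\[
\partial_tV_\eps+\omega_\eps-\cH(t,y,z)+v^\top(\nabla V_\eps-\eta-e)
\]
over $z\in\cZ(t)$ and $|e|\le\omega_\eps$. This expression is affine in $v$, and is continuous and concave in $(z,e)$ on a compact convex set. By the minimax theorem \cite{sion}, one pair $(z,e)$ makes it nonnegative for every $v$. Hence there is $z\in\cZ(t)$ with
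\[
|\nabla V_\eps-\eta|\le\omega_\eps,\qquad\partial_tV_\eps\ge\cH(t,y,z)-\omega_\eps.
\]

\emph{Step 3: Absorbing the errors.} We have $|\cH(t,y,z)|\le c|z|$ for $|z|\le r_0$ and $y\in\cS$. For large $k$, the function $b(t)=\frac12r_0e^{k(t-T)}$ therefore satisfies $\dot b\ge\cH(t,y,(by,0))+b$. Define
\[
h=\theta V_\eps+(1-\theta)b|y|,\qquad z'=\theta z+(1-\theta)(by,0).
\]
The ball of radius $(1-\theta)r_0/2$ about $z'=(\eta',\xi')$ lies in $\cZ(t)$, and $|\nabla h-\eta'|\le\omega_\eps$. By convexity of $\cH$,
\[
\partial_th\ge\cH(t,y,z')+(1-\theta)b(0)-\omega_\eps.
\]
For small $\eps$, uniformly in $(t,y)$, it follows that
\[
(\nabla h,\xi')\in\intr\cZ(t),\qquad\partial_th>\cH\big(t,y,(\nabla h,\xi')\big).
\]
The same $\xi'$ works in a neighborhood of $(t,y)$, and at each point the valid inputs form a convex set. A partition of unity gives a smooth $\pi$. Finally, \eqref{eq:ends} and $\sigma_{\cX_f}\ge r_0$ on $\cS$ give $h(0,\cdot)>\theta V(0,\cdot)$ and $h(T,\cdot)<\sigma_{\cX_f}$ on $\cS$ for small $\eps$.
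\end{proof}

\subsection{Losslessness}

\begin{thm}\label{thm:exact}
Consider the disturbance-free model \eqref{eq:class} with the constraints \eqref{eq:con}.
\begin{enumerate}
\item[(a)] Every solution of Problem~\ref{prob} has $\cE(h)\subseteq\cG$. For each $\theta\in(0,1)$, some solution has $\theta\cG\subseteq\cE(h)$.
\item[(b)] Every solution with $h$ convex in $y$ has $\cE(h)\subseteq\cR$. For each $\theta\in(0,1)$, some such solution has $\theta\cR\subseteq\cE(h)$.
\end{enumerate}
In particular, $\cG$ and $\cR$ have convex closures.
\end{thm}

\begin{proof}
Inequality \eqref{eq:main} implies \eqref{eq:nagumo} for every $f_\phi$, and $M$ and $L$ can be chosen uniformly over $\Phi$. The first claims in (a) and (b) follow from Theorem~\ref{thm:virtual} and Lemma~\ref{lem:convex}.

For the converses, define
\[
V_{\cG}(t,y)=\inf_{\phi\in\Phi}\sigma_{\cF_\phi(t)}(y),\qquad V_{\cR}(t,y)=\sigma_{\cR(t)}(y).
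\]
All the sets involved contain the origin and lie in $\cX(t)$, and at $t=T$ they lie in $\cX_f$. Both functions are thus homogeneous, uniformly Lipschitz in $y$, and at most $\sigma_{\cX_f}$ at time $T$. We verify \eqref{eq:storage}.

Given a Lipschitz curve $y$ on $[s,t]$, consider
\begin{equation}
\phi_i^\eps(\tau,q)=\rho_i^\eps(\tau,q)\,\frac{E_i^\top y(\tau)}{|E_i^\top y(\tau)|+\eps}.\label{eq:radial}
\end{equation}
Here $\rho_i^\eps=\gamma_i(\sqrt{|q|^2+\eps^2}-\eps)$ for a Lipschitz channel and $\rho_i^\eps=\rho_i$ for an L-smooth channel. These nonlinearities obey the channel bounds, and $y^\top f_{\phi^\eps}\ge\cH-c\eps$ on $\cZ(\tau)$. Along any trajectory of $f_{\phi^\eps}$ that stays in $\cZ(\tau)$, we therefore have $\frac{\mathrm{d}}{\mathrm{d}\tau}(y^\top\eta)\ge-\cL(\tau,y,\dot y)-c\eps$. Hence
\begin{equation}
y(s)^\top\eta(s)\le y(t)^\top\eta(t)+\int_s^t\cL\,\mathrm{d}\tau+c\eps.\label{eq:pair}
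\end{equation}

Take any $\phi\in\Phi$, and let $\tilde\phi\in\Phi$ equal $\phi^\eps$ on $[s,t)$ and $\phi$ at other times. From each state in $\cF_{\tilde\phi}(s)$, a feasible trajectory reaches $\cF_\phi(t)$. By \eqref{eq:pair},
\[
V_{\cG}(s,y(s))\le\sigma_{\cF_\phi(t)}(y(t))+\int_s^t\cL\,\mathrm{d}\tau+c\eps.
\]
Letting $\eps\to0$ and taking the infimum over $\phi$ proves \eqref{eq:storage} for $V_{\cG}$.

Next take a state in $\cR(s)$ and run its nonanticipative inputs against $\phi^\eps$ on $[s,t)$. The state $\eta(t)$ does not depend on how the nonlinearity is continued, and the remaining inputs show that $\eta(t)\in\cR(t)$. So \eqref{eq:pair} also proves \eqref{eq:storage} for $V_{\cR}$.

Since $V_{\cG}(0,\cdot)\ge\sigma_{\cG}$ and $V_{\cR}$ is convex in $y$, Lemma~\ref{lem:smooth} gives the required solutions. The last claim holds because every entry is convex.
\end{proof}

\begin{rem}
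Sufficiency uses only the growth bounds $|\phi_i|\le\rho_i$ on $\cZ(t)$ and local Lipschitz regularity. Necessity uses only concatenations in time of the radial nonlinearities \eqref{eq:radial}. Hence, up to boundary points, incremental bounds guarantee no more than growth bounds. Requiring $\phi_i'(t,0)=0$ in Lipschitz channels does not change the closures of $\cG$ and $\cR$ either.
\end{rem}

\section{A DLMI without Positive Definiteness}

The unknown in Problem~\ref{prob} is a function on a sphere. We now derive a sufficient condition in matrix variables.

For each L-smooth channel, fix a continuous $s_i(t)>0$ and put $\gamma_i=\frac12\beta_i\sqrt{s_i}$. Choose matrices $G_j(t)$ such that $\max_j|G_j(t)z|\le1$ implies both $z\in\cZ(t)$ and $|q_i|^2\le s_i(t)$ for all L-smooth channels. For such $z$, every channel has $\rho_i\le\gamma_i|q_i|$. Choose $Q_f\succeq0$ with $(y^\top Q_fy)^{1/2}\le\sigma_{\cX_f}(y)$ for all $y$.

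Stack the $C_i$ and $D_i$ into $C$ and $D$, and let $\Lambda=\diag(\lambda_iI)$. After a Schur complement, the disturbance-free DLMI of \cite{kim} with gains $\gamma_i$ is
\begin{equation}
\begin{bmatrix}
H+H^\top+\sum_i\lambda_i\gamma_i^2E_iE_i^\top-\dot Q&\star\\
CQ+DY&-\Lambda
\end{bmatrix}\preceq0,\label{eq:dlmi}
\end{equation}
where $H=AQ+BY$ and $\star$ is determined by symmetry. A \emph{solution} consists of a symmetric Lipschitz $Q$ and measurable $Y,\lambda_i$ that satisfy \eqref{eq:dlmi} almost everywhere. No sign is imposed on $Q$.

\begin{thm}\label{thm:dlmi}
Fix $\nu\in[0,1]$. Let $(Q_1,Y_1)$ and $(Q_2,Y_2)$ solve \eqref{eq:dlmi}, each with its own multipliers, and put $W=\nu Q_1+(1-\nu)(Q_2-Q_1)$. Suppose that
\begin{subequations}\label{eq:pairlmi}
\begin{gather}
Q_1(t)\preceq Q_2(t),\quad Q_1(0)\succ0,\quad Q_2(T)\preceq Q_f,\\
\begin{bmatrix}
I&G_j\left[\begin{smallmatrix}Q_k\\Y_k\end{smallmatrix}\right]\\
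\star&W
\end{bmatrix}\succeq0\label{eq:conlmi}
\end{gather}
\end{subequations}
for $k=1,2$, all $j$, and almost all $t$. Then
\[
\{\eta\mid\eta^\top Q_1(0)^{-1}\eta<1\}\subseteq\cG.
\]
\end{thm}

\begin{proof}
Evaluate the quadratic form in \eqref{eq:dlmi} at $(y,v_1,\dots,v_{n_c})$, where $v_i$ has length $\gamma_i|E_i^\top y|$ and is aligned with $(C_iQ+D_iY)y$. The multipliers cancel, leaving
\begin{multline}
\tfrac12y^\top\dot Qy\ge y^\top(AQ+BY)y\\
+\sum_i\gamma_i|E_i^\top y|\,|(C_iQ+D_iY)y|.\label{eq:tested}
\end{multline}
This inequality is convex in $(Q,\dot Q,Y)$.

Put $p=y^\top Q_1y$ and $r=y^\top(Q_2-Q_1)y\ge0$, and define
\[
V(t,y)=\begin{cases}
\sqrt p,&p\ge r,\\
(p+r)/(2\sqrt r),&|p|<r,\\
0,&p\le-r.
\end{cases}
\]
This function is continuous, nonnegative, and homogeneous in $y$. Where $V>0$, it is $C^1$ in $(p,r)$, with
\[
\mathrm{d}V=\frac{\mathrm{d}p+\tau\,\mathrm{d}r}{2\mu},\quad
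\mu=\sqrt{\max\{p,r\}},\quad\tau=\frac{1-p/\mu^2}{2}.
\]
Here $\tau\in[0,1)$. Let $(Q_\tau,\dot Q_\tau,Y_\tau)$ be the combination of $(Q_1,\dot Q_1,Y_1)$ and $(Q_2,\dot Q_2,Y_2)$ with weights $1-\tau$ and $\tau$. Set
\[
z=(\eta,\xi)=(Q_\tau y,\,Y_\tau y)/\mu.
\]
By \eqref{eq:conlmi}, for almost all $t$,
\[
|G_jz|^2\le\frac{y^\top Wy}{\mu^2}=\frac{\nu p+(1-\nu)r}{\mu^2}\le1.
\]
Thus $z\in\cZ(t)$ and $\rho_i\le\gamma_i|q_i|$ at $z$. In particular $\nabla V=\eta$ is bounded where $V>0$. By continuity, $V$ is Lipschitz in $y$, uniformly in $t$.

Along a Lipschitz curve $y$, the function $V$ is locally Lipschitz while it is positive. There \eqref{eq:tested} gives, almost everywhere,
\[
\dot V=\dot y^\top\eta+\frac{y^\top\dot Q_\tau y}{2\mu}
\ge\dot y^\top\eta+\cH(t,y,z)\ge-\cL(t,y,\dot y).
\]
Integrate up to the first zero of $V$, or to the end of the curve if there is none. Since $V$ and $\cL$ are nonnegative, \eqref{eq:storage} follows.

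Finally, $V^2\le\max\{p+r,0\}$ gives $V(T,\cdot)\le\sigma_{\cX_f}$, so $V$ is a storage function. Also $V\ge\sqrt p$ whenever $p\ge0$, so $V(0,y)\ge(y^\top Q_1(0)y)^{1/2}$. Apply Lemma~\ref{lem:smooth} for every $\theta<1$, and then Theorem~\ref{thm:exact}(a).
\end{proof}

\begin{rem}
For fixed $\nu$ and $s_i$, conditions \eqref{eq:dlmi} and \eqref{eq:pairlmi} are linear matrix inequalities. With $\nu=1$ and two equal solutions, they reduce to the disturbance-free conditions of \cite{kim}, with a smaller constant in the L-smooth channels. With $\nu=0$, only the difference $Q_2-Q_1$ must be semidefinite inside the horizon. A loss of positive definiteness thus destroys the ellipsoid and the gain $YQ^{-1}$, but it need not destroy the guarantee on the entry.
\end{rem}

\section{Solution methods}\label{sec:methods}

\subsection{Continuous-time constraint satisfaction}

\begin{corr}
Suppose that $\cZ(t)$ is given by finitely many inequalities $g_j(t)^\top z\le1$ with continuous $g_j$. For each $\theta\in(0,1)$, there is a finite system of linear and second-order cone constraints such that every solution yields a solution of Problem~\ref{prob}, and some solution has $\theta\cG\subseteq\cE(h)$.
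\end{corr}

\begin{proof}
Apply Lemma~\ref{lem:smooth} to $V_{\cG}$. Approximate the result in $C^1([0,T]\times\cS)$ by polynomials, and extend $h$ by homogeneity. The entry still contains $\theta\cG$, and all inequalities hold with some margin $\eps>0$.

Restrict the coefficients to a ball containing this pair. The residuals of \eqref{eq:virtual} and \eqref{eq:main} are then equicontinuous in $(t,y)$. Imposing the margin $\eps$ on a sufficiently fine finite net therefore implies the inequalities everywhere. At each net point they are second-order cone representable.
\end{proof}

No bound on the size of this system is claimed.

\subsection{Trajectory computation}

Theorem~\ref{thm:virtual} reduces trajectory generation to $n$ equations in the controller's initial state, which may be ill-conditioned. For Lipschitz channels, a continuation method of the type in \cite{sussmann} needs only convex subproblems.

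Let $\eta^{\mathrm{in}}=\theta g$ with $g\in\cG$ and $\theta\in(0,1)$. Start from $\xi^0=0$, and let $\eta^j$ be the solution under $\xi^j$ from $(j/N)\eta^{\mathrm{in}}$. For $j=0,\dots,N-1$:
\begin{enumerate}
\item Linearize $f_\phi$ along $(\eta^j,\xi^j)$. Find a trajectory $(\tilde\eta^j,\tilde\xi^j)$ of the variational system that starts at $g$ and satisfies \eqref{eq:con}.
\item Set $\xi^{j+1}=\xi^j+(\theta/N)\tilde\xi^j$.
\end{enumerate}

\begin{lem}
Suppose that all channels are Lipschitz, and that the given $\phi$ has Jacobians that are Lipschitz in $q$, uniformly in $t$. Every subproblem is feasible. The pair $(\eta^N,\xi^N)$ satisfies \eqref{eq:con} once $N\ge c/(1-\theta)$, where $c$ does not depend on $g$ or $\theta$.
\end{lem}

\begin{proof}
Each variational system is of the form \eqref{eq:class} with a linear member of $\Phi$, so it is feasible from $g\in\cG$. The curve $\eta^j+(\theta/N)\tilde\eta^j$ solves the nonlinear equation under $\xi^{j+1}$ up to a defect of at most $c/N^2$. By Gr\"onwall's inequality, it lies within $c/N^2$ of $\eta^{j+1}$.

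Summing over $j$, we find that $\eta^N$ lies within $c/N$ of $(\theta/N)\sum_j\tilde\eta^j$. The latter curve stays in $\theta\cX(t)$ and ends in $\theta\cX_f$. Also $\xi^N\in\theta\cU(t)$. It suffices to take $c/N\le(1-\theta)r_0$.
\end{proof}

\subsection{Bounded disturbances}

For Lipschitz channels, the tube decomposition of \cite{mayne} combines our entries with an ordinary robust funnel.

\begin{corr}\label{cor:dist}
Suppose that all channels are Lipschitz, and add a term $F(t)w$ to \eqref{eq:class}, with $F$ continuous and $|w|\le w_{max}$. Let $\theta\in(0,1)$. Suppose that $\xi=K(t)\eta$ keeps all trajectories from a set $\cE_0$ in $(1-\theta)\cZ(t)$ and brings them to $(1-\theta)\cX_f$, for all $\phi\in\Phi$ and all $w$.

Then, for each $\phi\in\Phi$ and each initial state in $\theta\cG+\cE_0$, there is a plan $(\hat\eta,\hat\xi)$ such that $\xi=\hat\xi+K(\eta-\hat\eta)$ satisfies \eqref{eq:con} for all $w$.
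\end{corr}

\begin{proof}
The maps $q\mapsto\phi_i(t,\theta q)/\theta$ form a member of $\Phi$. Each state in $\theta\cG$ therefore has an undisturbed plan in $\theta\cZ(t)$ that ends in $\theta\cX_f$. The error $\eta-\hat\eta$ obeys the disturbed model with nonlinearities $\phi_i(t,\hat q_i+q)-\phi_i(t,\hat q_i)$, which again form a member of $\Phi$. Adding the plan and the error proves the claim.
\end{proof}

\section{Examples}

For $n=1$, the nonnegative homogeneous function $V_{\cG}$ is convex, so $\cG$ and $\cR$ have the same closure. They separate already in dimension two.

\subsection{A planar Lipschitz system}

Consider
\begin{equation}
\dot\eta_1=2\eta_1+\eta_2+\phi(t,\xi),\qquad\dot\eta_2=2\eta_2+\xi,\label{eq:example}
\end{equation}
with Lipschitz constant $\gamma=1$. Let $\cX=[-1,1]^2$, $\cU=[-1,1]$, and $\cX_f=[-\ell,\ell]^2$.

\begin{thm}\label{thm:gap}
There is $r_*>0$ such that, for all $T\ge4$ and $\ell\in(0,1]$, the system \eqref{eq:example} has
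\[
\{|\eta|\le r_*\}\subseteq\cG,\qquad
\cR\subseteq\{|\eta_1|+|\eta_2|\le2\ell e^{-T}\}.
\]
\end{thm}

\begin{proof}
First let $T=4$. Here $A=2I+e_1e_2^\top$, $B=e_2$, $E=e_1$, $C=0$, and $D=1$. With $\lambda=e^{4(t-2)}$ and $Y=-\lambda e_2^\top$, inequality \eqref{eq:dlmi} becomes
\[
\dot Q\succeq AQ+QA^\top+\lambda(e_1e_1^\top-e_2e_2^\top).
\]
Put $\Psi(t)=e^{A(t-2)}$, $b(t)=(2-t,1)^\top$, and
\[
P(t)=\int_t^4\big(bb^\top-e_1e_1^\top\big)\,\mathrm{d}s.
\]
Then $P(0)=\diag(4/3,4)$ and $P(4)=0$. Since $\sqrt\lambda\,\Psi^{-1}e_1=e_1$ and $\sqrt\lambda\,\Psi^{-1}e_2=b$, both
\[
Q_1=\eps\Psi(P-I)\Psi^\top,\qquad Q_2=\eps\Psi P\Psi^\top
\]
solve \eqref{eq:dlmi} with $(\eps Y,\eps\lambda)$. They satisfy $Q_1\prec Q_2$, $Q_1(0)\succ0$, and $Q_2(4)=0$. Note that $Q_1(4)$ is negative definite, and that both matrices are indefinite at $t=2$.

Take $\nu=0$ and $Q_f=0$, and let the $G_j$ be the coordinate rows of $\R^3$. Then $W=\eps\Psi\Psi^\top$. Condition \eqref{eq:conlmi} asks that $W$ dominate matrices of order $\eps^2$, which holds for small $\eps$. Theorem~\ref{thm:dlmi} gives a ball in $\cG$ whose radius does not depend on $\ell$. For $T>4$, steer into a sufficiently small box at time $4$ and then apply $\xi=0$.

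For the second inclusion, fix a state in $\cR$ and its nonanticipative inputs. Put $x=e^{-2t}\eta$ and $\bar x(t)=\sup_\phi|x_2(t)|$. The function $\bar x$ is continuous, because the feasible trajectories are uniformly Lipschitz.

Given $\phi$ and $t$, replace $\phi$ from time $t$ onward by $\pm\xi$. This leaves $x(t)$ unchanged, and afterward $x_1\mp x_2$ has derivative $x_2$. Using both signs and the terminal constraint gives
\[
|x_1(t)|+|x_2(t)|\le2\ell e^{-2T}+\int_t^T\bar x(s)\,\mathrm{d}s\eqqcolon a(t).
\]
Hence $-\dot a=\bar x\le a$, and so $a(0)\le e^Ta(T)=2\ell e^{-T}$.
\end{proof}

The fixed entry tolerates persistent disturbances. Apply Corollary~\ref{cor:dist} on an interval of length $4$, with $F=I$, $\theta=1/2$, $K=0$, $\cE_0=\{0\}$, and the ball of radius $r_*/2$ as terminal set. For a sufficiently small fixed $w_{max}>0$, this ball returns into itself. Replanning every four time units then maintains the state and input constraints indefinitely.

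\subsection{An L-smooth system}

\begin{example}\label{ex:smooth}
Let $\dot\eta_1=\eta_2+\phi(t,\eta_3)$, $\dot\eta_2=\xi$, and $\dot\eta_3=0$, with $\beta=2$ and $T=1$. Bound every state and the input by one, and require $|\eta_1(1)|\le\ell$.

The constant input
\[
\xi=-2\Big(\eta_1(0)+\eta_2(0)+\int_0^1\phi(t,\eta_3)\,\mathrm{d}t\Big)
\]
gives $\eta_1(1)=0$. From $[-\frac16,\frac16]^3$ it keeps $|\xi|,|\eta_1|\le\frac{13}{18}$ and $|\eta_2|\le\frac89$. This cube therefore lies in $\cG$ for every $\ell>0$.

Now take a state in $\cR$. Let $\phi=0$ until time $1-\tau$ and $\phi=\pm q^2$ afterward. The two final values of $\eta_1$ differ by at least $2\tau\eta_3^2-\tau^2$. Choosing $\tau=\eta_3^2$ shows that $|\eta_3|\le(2\ell)^{1/4}$ on $\cR$.
\end{example}

\section{Conclusion}

For disturbance-free systems with convex constraints, the largest entry implied by a linearization and by Lipschitz or L-smooth constants is described, up to its boundary, by a convex problem. The solutions of that problem need not describe convex sets. Convexity of the support function corresponds to controlling the system without advance knowledge of its nonlinearity. When the model is known, this requirement can be dropped, and so can positive definiteness in the DLMI. The resulting gain can be exponential in the horizon.

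The exact problem is infinite-dimensional. The DLMI condition and the extension to unknown disturbances are proved only to be sufficient. An exact characterization for a known nonlinearity together with an unknown disturbance is left open.

\end{document}
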